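\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{V_{\mathcal{F}}}
\newcommand{\vs}{v_{\mathrm{s}}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\nL}[1]{\lVert #1\rVert_{L_2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{How simple can the mini-max lower bound\\ for deep ReLU networks be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golestaneh, Taheri, and Lederer showed that the mini-max risk of $\ell_1$-constrained deep ReLU networks is at least of order $\sqrt{\log(d)/n}$, where $d$ is the input dimension and $n$ the sample size. Their proof combines constant-weight codes, packing numbers, a comparison of local and global entropy, and Fano's inequality. This paper gives a short, self-contained proof that needs only the inequalities of Bessel, Jensen, and Markov. The idea is to hide a few pairs of input coordinates in a network and to count how many of them an estimator can find. The proof yields the stated constants, for every depth and every increasing loss, over the whole parameter range of the original argument.
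\end{abstract}

\section{Introduction}
A mini-max lower bound tells us how much data a learning problem requires, whatever method is used. For deep ReLU networks with $\ell_1$-bounded weights and Gaussian inputs, \citet[Theorem~2.2]{GTL} give such a bound with the rate $\sqrt{\log(d)/n}$. We ask how much machinery this result needs.

The original proof builds on the scheme that \citet{KB} used for shallow networks. It takes a large constant-weight code from the literature and turns the code words into a packing of the network space. It then passes from global to local entropy through a lemma of \citet{YB}, bounds the mutual information of a local packing, and applies Fano's inequality. We are not aware of another proof of the theorem.

Our proof draws $s$ pairs $\{p,q\}$ of coordinates at random, one from each of $s$ disjoint lists, and uses a multiple of $\sum|x_p+x_q|$ as the regression function. Any estimator suggests a guess for the pair drawn from each list. By symmetry, the functions $|x_p+x_q|-|x_p-x_q|$ are exactly orthogonal, so each wrong guess adds a fixed amount to the squared error. One application of Jensen's inequality shows that most guesses are wrong.

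\paragraph{Contributions:}
\begin{enumerate}
\item We prove the lower bound without codes, packings, entropies, or estimates of binomial coefficients (Theorem~\ref{main}). The only Gaussian moments that enter are $\E[Z^2]$ and $\E|Z|$ for a standard normal~$Z$.
\item We account for all constants and for the whole parameter range. In particular, the constant $\tau$, whose value is left open in the original statement, can be set to one.
\item We show that the same argument covers arbitrary widths, down to one node per layer, when the input dimension is somewhat larger (Proposition~\ref{narrow}).
\end{enumerate}

\paragraph{Broader implication:}
The rate $1/\sqrt{n}$ already arises from the task of locating weak signals among many inputs. In our proof, the layers after the first one only sum and rescale.

\paragraph{Other related works:}
Several ingredients of our argument are known. The rate is that of $\ell_1$-balls in the sequence model and in linear regression \citep{DJ,RWY}, and drawing one signal from each block is a standard prior in that literature \citep[Chapter~8]{Johnstone}. \citet{DW} showed how to avoid packing sets by means of a distance-based Fano inequality; see also \citet{CGZ} and \citet{GMS}. Our Jensen step is the easy half of the Donsker--Varadhan formula and produces an inequality of this type. Our variance calculation is the one in Maurey's sampling argument \citep{Pisier}.

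On the network side, \citet{KB} use inner weights with several non-zero entries for Hermite activations. They obtain approximate orthogonality from a second code. The fact that non-negative signals pass unchanged through ReLU layers is used by \citet{BK} and by \citet{GTL}, who credit \citet{HL}. Single neurons serve as a hard subclass in \citet{LGD}. What we add is the family of networks indexed by pairs, together with its orthonormal test functions. This family is local from the start, and it is large enough to retain the factor $\log(d)$ when the number of active nodes is proportional to~$d$.

\paragraph{Organisation:}
Section~\ref{setting} states the theorem, Section~\ref{technical} states two lemmas, and Section~\ref{mainproof} derives the theorem from them. Section~\ref{conclusion} concludes. The two lemmas are proved in Appendices~\ref{proofnet} and~\ref{proofguess}. The rest of the Appendix contains complements that the proof does not use.

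\section{Problem formulation and main result}\label{setting}
We work in the setting of \citet{GTL}. The data follow the model
\begin{equation}\label{model}
y_i=f^*(\x_i)+u_i\qquad\text{for } i\in\{1,\dots,n\}\,,
\end{equation}
where the inputs $\x_i\sim\mathcal{N}(\boldsymbol{0},\bm{I}_d)$ and the noise variables $u_i\sim\mathcal{N}(0,\sigma^2)$ are all independent, and $\sigma>0$. A network with $L\ge1$ hidden layers of widths $h_1,\dots,h_L\ge1$ is a function
\[
f_{\boldsymbol{\Theta}}(\x):=W^L\phi\bigl(\cdots W^1\phi(W^0\x)\bigr)\,,\qquad \boldsymbol{\Theta}=(W^L,\dots,W^0)\,.
\]
Here $W^l\in\R^{h_{l+1}\times h_l}$ with $h_0=d$ and $h_{L+1}=1$, and $\phi(t):=\max\{0,t\}$ acts on each coordinate. Let $\lVert\cdot\rVert_1$ denote the sum of the absolute values of all entries. For a budget $\vs>0$, we set
\[
\F:=\Bigl\{f_{\boldsymbol{\Theta}}\ :\ \sum_{l=1}^L\lVert W^l\rVert_1\le\vs,\ \ \lVert W^0_{j,\cdot}\rVert_1\le1\text{ for all } j\Bigr\}
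\qquad\text{and}\qquad \V:=\Bigl(\frac{\vs}{L}\Bigr)^L.
\]
The bound on the rows of $W^0$ is the normalization $v_0=1$ of \citet[Assumption~2.1]{GTL}.

We write $\ip{\cdot}{\cdot}$ and $\nL{\cdot}$ for the inner product and the norm of $L_2:=L_2(\mathcal{N}(\boldsymbol{0},\bm{I}_d))$. For a non-decreasing function $\Phi:[0,\infty)\to[0,\infty)$, the mini-max risk is
\[
\mathcal{R}_{(n,d)}(\F;\Phi):=\inf_{\fh}\sup_{f^*\in\F}\E\Bigl[\Phi\bigl(\nL{\fh-f^*}\bigr)\Bigr]\,.
\]
The infimum is over all measurable estimators with values in $L_2$; they need not be networks.

\begin{theorem}[Mini-max lower bound for deep ReLU networks]\label{main}
Let $\tau\in(0,1]$, for example $\tau=1$, and let $c:=\sqrt{\tau\sigma/160}$. Suppose that $d\ge10$ and that
\begin{equation}\label{range}
1\le\lambda\le\frac{d}{10}\quad\text{and}\quad h_1>\lambda\,,\qquad\text{where}\quad
\lambda:=\frac{8\tau\V}{5\sigma}\sqrt{\frac{n}{\log(d)}}\,.
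\end{equation}
Then, every non-decreasing $\Phi:[0,\infty)\to[0,\infty)$ satisfies
\begin{equation}\label{general}
\mathcal{R}_{(n,d)}(\F;\Phi)\ge\frac12\,\Phi(\delta)\qquad\text{with}\quad
\delta:=c\sqrt{\V}\Bigl(\frac{\log(d)}{n}\Bigr)^{1/4}.
\end{equation}
In particular,
\begin{equation}\label{squared}
\inf_{\fh}\sup_{f^*\in\F}\E\bigl[\nL{\fh-f^*}^2\bigr]\ge\frac{c^2}{2}\,\V\sqrt{\frac{\log(d)}{n}}\,.
\end{equation}
\end{theorem}

Inequalities~\eqref{general} and~\eqref{squared} are those of \citet[Theorem~2.2]{GTL}, where they are stated for ``$d$ large enough''. Condition~\eqref{range} spells out what the original proof assumes. The packing constructed for their Lemma~3.2 has $d$ nodes in the first hidden layer and requires $(\tau\V/(10\delta))^2\in[1,d/10]$, and this quantity is exactly our~$\lambda$. Restrictions on both sides are unavoidable: the bound is false when $\lambda$ is too small, and for every fixed architecture, it is false when $\lambda$ is too large (Proposition~\ref{necessary}). The condition on $h_1$ can be dropped if $\lambda\le d^{63/64}/102$ (Proposition~\ref{narrow}).

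Our proof also bypasses two loose steps in the original argument. First, that argument omits the constants that connect local and global entropy, as its authors point out. Second, its code is guaranteed to have log-cardinality $\frac12\log\binom{d}{\lambda}$, which is less than the required $(\lambda/4)\log(d)$ once $\lambda>\mathrm{e}\sqrt{d}$.

\section{Technical results}\label{technical}
The proof rests on two lemmas. In both of them, $B_1,\dots,B_s$ are disjoint sets with $m$ elements each, which we call blocks, and $J=(J_1,\dots,J_s)$ is uniformly distributed on $B_1\times\dots\times B_s$. We write $e\in J$ if $e$ is one of $J_1,\dots,J_s$. A pair is a two-element subset of $\{1,\dots,d\}$, and $x_p$ is the $p$th coordinate of $\x$. Finally, $\gamma:=1-2/\pi$ is the variance of $|Z|$ for a standard normal~$Z$. Since $3<\pi<3.2$, we have $1/3<\gamma<3/8$.

The first lemma supplies the networks.

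\begin{lemma}[Networks that hide $s$ pairs]\label{net}
Suppose that the blocks consist of pairs, that $2s\le h_1$, and that $0<v\le\V$. Define
\[
f_J(\x):=\frac{v}{4s}\sum_{\{p,q\}\in J}|x_p+x_q|
\qquad\text{and}\qquad
\psi_{\{p,q\}}(\x):=\frac{|x_p+x_q|-|x_p-x_q|}{2\sqrt{\gamma}}\,.
\]
Then,
\begin{enumerate}
\item[(i)] $f_J\in\F$ for every value of $J$;
\item[(ii)] the functions $\psi_e$ are orthonormal, and $\ip{f_J}{\psi_e}=b\,\ind\{e\in J\}$ with $b:=v\sqrt{\gamma}/(4s)$;
\item[(iii)] the average $g:=\E_J[f_J]$ satisfies $\E_J\bigl[\nL{f_J-g}^2\bigr]\le\gamma v^2/(8s)$.
\end{enumerate}
\end{lemma}

The second lemma says that such a family is hard to estimate if its members are, on average, close to one fixed function.

\begin{lemma}[Guessing one element per block]\label{guess}
Let $\psi_e$, $e\in B_1\cup\dots\cup B_s$, be orthonormal in $L_2$, and let the functions $f_J\in L_2$ satisfy $\ip{f_J}{\psi_e}=b\,\ind\{e\in J\}$ for some $b>0$. Suppose that a fixed $g\in L_2$ satisfies
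\begin{equation}\label{close}
\frac{n}{2\sigma^2}\,\E_J\bigl[\nL{f_J-g}^2\bigr]\le\frac{s}{4}\log\Bigl(\frac{m}{16}\Bigr)\,.
\end{equation}
Let $\PP$ be the joint law of $J$ and of data drawn from~\eqref{model} with $f^*=f_J$. Then, every estimator $\fh$ satisfies
\[
\PP\Bigl(\nL{\fh-f_J}^2\ge\frac{(s+1)b^2}{4}\Bigr)\ge\frac12\,.
\]
\end{lemma}

\section{Proof of Theorem~\ref{main}}\label{mainproof}
\begin{proof}
It remains to choose the parameters in the two lemmas. We set $v:=\tau\V$, so that the definitions of $\lambda$ and $\delta$ give
\begin{equation}\label{identities}
\frac{nv^2}{\sigma^2}=\frac{25}{64}\lambda^2\log(d)\qquad\text{and}\qquad\delta^2=\frac{v^2}{100\lambda}\,.
\end{equation}
Let $m:=4d$, and let $s\ge1$ be the integer with $2s-1\le\lambda<2s+1$. Then, $s\le\lambda\le3s$, and $h_1>\lambda$ gives $2s\le h_1$. Since $sm\le 2d^2/5\le d(d-1)/2$, there are $s$ disjoint blocks of $m$ pairs each. We take $f_J$, $\psi_e$, $b$, and $g$ from Lemma~\ref{net}.

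To verify~\eqref{close}, we use 1.~Lemma~\ref{net}(iii) and~\eqref{identities}, 2.~$\lambda\le3s$ and $\gamma<3/8$, 3.~$12\cdot675<8192$, and 4.~$d^{1/3}\le d/4=m/16$ to find
\[
\frac{n}{2\sigma^2}\E_J\bigl[\nL{f_J-g}^2\bigr]
\le\frac{25\gamma\lambda^2}{1024\,s}\log(d)
\le\frac{675\,s}{8192}\log(d)
\le\frac{s}{12}\log(d)
\le\frac{s}{4}\log\Bigl(\frac{m}{16}\Bigr).
\]
Next, we use 1.~the value of $b$, 2.~$\lambda(s+1)\ge(2s-1)(s+1)\ge2s^2$, 3.~$\gamma>1/3$, and 4.~\eqref{identities} to find
\[
\frac{(s+1)b^2}{4}=\frac{\gamma v^2(s+1)}{64s^2}\ge\frac{\gamma v^2}{32\lambda}\ge\frac{v^2}{96\lambda}\ge\delta^2\,.
\]
Lemma~\ref{guess} thus gives $\PP(\nL{\fh-f_J}\ge\delta)\ge1/2$ for every estimator. All $f_J$ belong to $\F$, and $\Phi$ is non-negative and non-decreasing. Hence,
\[
\sup_{f^*\in\F}\E\Bigl[\Phi\bigl(\nL{\fh-f^*}\bigr)\Bigr]\ge\E_{\PP}\Bigl[\Phi\bigl(\nL{\fh-f_J}\bigr)\Bigr]\ge\frac12\Phi(\delta)\,.
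\]
This proves~\eqref{general}, and the choice $\Phi(t)=t^2$ gives~\eqref{squared}.
\end{proof}

\section{Conclusion}\label{conclusion}
The $\sqrt{\log(d)/n}$ lower bound for deep ReLU networks follows from one explicit random network and a count of correct guesses. Independent blocks replace the code, and a variance bound replaces the localization of the entropy. Working with pairs leaves $4d$ candidates in every block over the entire range $1\le\lambda\le d/10$. For a fixed architecture, the rate eventually improves to $\log(n)/n$ or better. Our argument does not determine how the transition between these regimes depends on the widths.

\appendix

\section{Further technical results}\label{further}
The two results in this section concern Condition~\eqref{range}. Neither is needed for Theorem~\ref{main}.

\subsection*{Part 1: Arbitrary widths}
Lemma~\ref{guess} also applies to a single neuron with randomly chosen inputs. This removes the condition on the width.

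\begin{proposition}[One node per layer suffices]\label{narrow}
Theorem~\ref{main} holds for all widths $h_1,\dots,h_L\ge1$ if the inequalities in~\eqref{range} are replaced by $1\le\lambda\le d^{63/64}/102$.
\end{proposition}

\subsection*{Part 2: The need for a range of sample sizes}
No value of $\tau>0$ makes~\eqref{squared} true for all $n$ and all large $d$.

\begin{proposition}[Failure at both extremes]\label{necessary}
Let $R$ be the left-hand side of~\eqref{squared}.
\begin{enumerate}
\item[(i)] We always have $R\le\V^2/2$. Hence, \eqref{squared} fails if $\lambda<\tau^2/100$.
\item[(ii)] For fixed $d$, $L$, $h_1,\dots,h_L$, $\vs$, and $\sigma$, we have $R=O(\log(n)/n)$. Hence, \eqref{squared} fails for all sufficiently large~$n$.
\end{enumerate}
\end{proposition}

\section{Proofs}

\subsection{Proof of Lemma~\ref{net}}\label{proofnet}
\begin{proof}
\emph{Claim (i).} For each $\{p,q\}\in J$, let two rows of $W^0$ compute $\pm(x_p+x_q)/2$. These $2s$ rows have $\ell_1$-norm one, and the two corresponding ReLU outputs add up to $|x_p+x_q|/2$. In the first row of $W^1$, give each of these $2s$ nodes the weight $(v/\V)\,\vs/(2sL)$. For $2\le l\le L$, set $W^l_{11}:=\vs/L$. Set all other weights to zero. Then, $\lVert W^l\rVert_1\le\vs/L$ for all $l\ge1$. The ReLUs after the first layer receive non-negative inputs and act as the identity, so the network computes
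\[
\Bigl(\frac{\vs}{L}\Bigr)^{L-1}\cdot\frac{v}{\V}\cdot\frac{\vs}{2sL}\sum_{\{p,q\}\in J}\frac{|x_p+x_q|}{2}=f_J(\x)\,.
\]

\emph{Claim (ii).} For $e=\{p,q\}$, write $a_e(\x):=|x_p+x_q|$. The variables $x_p+x_q$ and $x_p-x_q$ are independent with law $\mathcal{N}(0,2)$. Their absolute values are thus independent, with a common mean $\mu$ and variance~$2\gamma$. Hence,
\[
\nL{\psi_e}^2=\frac{2\gamma+2\gamma}{4\gamma}=1\qquad\text{and}\qquad\ip{a_e}{\psi_e}=\frac{2\gamma}{2\sqrt\gamma}=\sqrt\gamma\,.
\]
For a pair $e'\ne e$, take $p\in e\setminus e'$. Changing the sign of $x_p$ preserves the law of $\x$, changes the sign of $\psi_e$, and affects neither $\psi_{e'}$ nor $a_{e'}$. Therefore, $\ip{\psi_{e'}}{\psi_e}=\ip{a_{e'}}{\psi_e}=0$. The claim follows because $J_1,\dots,J_s$ are distinct.

\emph{Claim (iii).} Fix $\x$. We use 1.~the independence of $J_1,\dots,J_s$ and 2.~the fact that a variance is at most the mean squared distance to any constant to obtain
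\[
\E_J\bigl[(f_J(\x)-g(\x))^2\bigr]
=\frac{v^2}{16s^2}\sum_{k=1}^s\operatorname{Var}_J\bigl[a_{J_k}(\x)\bigr]
\le\frac{v^2}{16s^2}\sum_{k=1}^s\E_J\bigl[(a_{J_k}(\x)-\mu)^2\bigr]\,.
\]
After integration over $\x$, each of the $s$ terms in the last sum equals $2\gamma$. This gives the bound $\gamma v^2/(8s)$.
\end{proof}

\subsection{Proof of Lemma~\ref{guess}}\label{proofguess}
\begin{proof}
Set $\beta_e:=\ip{\fh}{\psi_e}$. Let the guess $\Jh_k$ be the element $e\in B_k$ with the largest $\beta_e$, with ties broken by a fixed order. Let $N:=\#\{k:\Jh_k=J_k\}$ be the number of correct guesses.

\emph{Step 1: Each wrong guess costs $b^2/2$.} If $\Jh_k\ne J_k$, the squared coefficients of $\fh-f_J$ along $\psi_{\Jh_k}$ and $\psi_{J_k}$ add up to
\[
\beta_{\Jh_k}^2+(b-\beta_{J_k})^2\ge\frac12\bigl(b+\beta_{\Jh_k}-\beta_{J_k}\bigr)^2\ge\frac{b^2}{2}\,.
\]
Since the blocks are disjoint, Bessel's inequality gives
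\begin{equation}\label{cost}
\nL{\fh-f_J}^2\ge(s-N)\,\frac{b^2}{2}\,.
\end{equation}

\emph{Step 2: Most guesses are wrong.} Let $\QQ$ be the law under which $J$ is uniform and the data are drawn, independently of $J$, from~\eqref{model} with $f^*=g$. Under $\QQ$ and given the data, the $s$ guesses are correct independently of each other, each with probability $1/m$. Hence,
\[
\E_{\QQ}\bigl[m^N\bigr]=\Bigl(\frac1m\cdot m+1-\frac1m\Bigr)^s\le2^s\,.
\]
The form of the Gaussian density gives $d\QQ/d\PP=\exp(-\ell)$, where
\[
\ell:=\frac{1}{2\sigma^2}\sum_{i=1}^n\Bigl[\bigl(y_i-g(\x_i)\bigr)^2-\bigl(y_i-f_J(\x_i)\bigr)^2\Bigr]\,.
\]
Under $\PP$, we have $y_i=f_J(\x_i)+u_i$ with $u_i$ centered and independent of $(J,\x_i)$. Thus, $\E_{\PP}[\ell]$ equals the left-hand side of~\eqref{close}. We use 1.~Jensen's inequality, 2.~the change of measure, and 3.~the above bound on $\E_{\QQ}[m^N]$ to obtain
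\[
\E_{\PP}\bigl[N\log(m)-\ell\bigr]\le\log\E_{\PP}\bigl[m^N\exp(-\ell)\bigr]=\log\E_{\QQ}\bigl[m^N\bigr]\le s\log(2)\,.
\]
Together with~\eqref{close}, this yields
\[
\E_{\PP}[N]\log(m)\le s\log(2)+\frac s4\log\Bigl(\frac m{16}\Bigr)=\frac s4\log(m)\,.
\]
As~\eqref{close} forces $m\ge16$, we get $\E_{\PP}[N]\le s/4$. By Markov's inequality, $N<s/2$ with probability at least $1/2$. On this event, the integer $s-N$ is at least $(s+1)/2$, and~\eqref{cost} gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{narrow}}
\begin{proof}
Let $v:=\tau\V$, $s:=\lfloor6\lambda\rfloor$, and $m:=\lceil16d^{1/64}\rceil$. Then, $5\lambda\le s\le6\lambda$ and $sm\le102\lambda d^{1/64}\le d$. We can therefore choose the blocks as disjoint subsets of $\{1,\dots,d\}$. Define
\[
f_J(\x):=v\,\phi\Bigl(\frac1s\sum_{k=1}^sx_{J_k}\Bigr)\,,\qquad\psi_p(\x):=x_p\,,\qquad g:=0\,.
\]
To see that $f_J\in\F$, let the first row of $W^0$ compute the average inside $\phi$, set $W^1_{11}:=\tau\vs/L$ and $W^l_{11}:=\vs/L$ for $l\ge2$, and set all other weights to zero. Since $\phi(t)=(t+|t|)/2$ and even functions are orthogonal to $x_p$, we have $\ip{f_J}{\psi_p}=b\,\ind\{p\in J\}$ with $b:=v/(2s)$. By symmetry, $\nL{f_J}^2=v^2/(2s)$. Now~\eqref{identities} gives
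\[
\frac{n}{2\sigma^2}\nL{f_J}^2=\frac{25\lambda^2}{256\,s}\log(d)\le\frac{s}{256}\log(d)\le\frac s4\log\Bigl(\frac m{16}\Bigr)
\]
and
\[
\frac{(s+1)b^2}{4}\ge\frac{v^2}{16s}\ge\frac{v^2}{96\lambda}\ge\delta^2\,.
\]
We apply Lemma~\ref{guess} and conclude as in Section~\ref{mainproof}.
\end{proof}

\subsection{Proof of Proposition~\ref{necessary}}
\begin{proof}
\emph{Claim (i).} Each node of the first hidden layer has $L_2$-norm at most $1/\sqrt2$ and absolute value at most $\lVert\x\rVert_2$. Applying $W^l$ multiplies such bounds by at most $\lVert W^l\rVert_1$, and applying $\phi$ does not increase them. The inequality of arithmetic and geometric means gives $\prod_{l=1}^L\lVert W^l\rVert_1\le\V$. Hence,
\begin{equation}\label{size}
\nL{f}^2\le\V^2/2\qquad\text{and}\qquad|f(\x)|\le\V\lVert\x\rVert_2\qquad\text{for all } f\in\F\,.
\end{equation}
The estimator $\fh=0$ thus has risk at most $\V^2/2$, while the right-hand side of~\eqref{squared} equals $\tau^2\V^2/(200\lambda)$.

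\emph{Claim (ii).} In this part, constants may depend on everything but $n$, and $\PP_f$ denotes the law of the data for $f^*=f$. Exchanging one weight matrix at a time shows that $\boldsymbol{\Theta}\mapsto f_{\boldsymbol{\Theta}}\in L_2$ is Lipschitz on the parameter set, which is bounded and finite-dimensional. So there is a set $\mathcal{G}\subset\F$ with $\log(\#\mathcal{G})=O(\log(n))$ such that every member of $\F$ is within distance $n^{-2}$ of $\mathcal{G}$. Let $\fh$ be the least-squares estimator over~$\mathcal{G}$.

Take $f,g\in\mathcal{G}$, and set $\Delta:=g-f$. If $\fh=g$, then $d\PP_g/d\PP_f\ge1$. Therefore,
\[
\PP_f(\fh=g)\le\E_f\Bigl[\sqrt{d\PP_g/d\PP_f}\Bigr]=\Bigl(\E\bigl[\exp\bigl(-\Delta(\x)^2/(8\sigma^2)\bigr)\bigr]\Bigr)^n.
\]
On the unit ball, $|\Delta|\le2\V$ by~\eqref{size}, so that $1-\exp(-\Delta^2/(8\sigma^2))$ is at least a fixed positive multiple of $\Delta^2$ there. Moreover, $\Delta$ is positively homogeneous, and the length and the direction of $\x$ are independent. Thus, $\E[\Delta(\x)^2\ind\{\lVert\x\rVert_2\le1\}]$ is a fixed positive multiple of $\nL{\Delta}^2$. It follows that $\PP_f(\fh=g)\le\exp(-\kappa n\nL{\Delta}^2)$ for a constant $\kappa>0$. A union bound then gives
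\[
\E_f\bigl[\nL{\fh-f}^2\bigr]\le\int_0^\infty\min\bigl\{1,\#\mathcal{G}\cdot\exp(-\kappa nt)\bigr\}\,dt=\frac{1+\log(\#\mathcal{G})}{\kappa n}\,.
\]
For an arbitrary $f^*\in\F$, choose $f\in\mathcal{G}$ with $\nL{f-f^*}\le n^{-2}$. The Kullback--Leibler divergence between $\PP_{f^*}$ and $\PP_f$ is $n\nL{f-f^*}^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $n^{-3/2}/(2\sigma)$. Since $\nL{\fh-f}^2\le2\V^2$ by~\eqref{size}, we obtain
\[
\E_{f^*}\bigl[\nL{\fh-f^*}^2\bigr]\le2\,\E_f\bigl[\nL{\fh-f}^2\bigr]+\frac{2\V^2}{\sigma n^{3/2}}+\frac{2}{n^4}=O\Bigl(\frac{\log(n)}{n}\Bigr)\,,
\]
uniformly over $f^*\in\F$.
\end{proof}

\end{document}
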